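\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{bm,braket,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{lemma-non}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\RZ}{RZ}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Arc}{\mathsf{Arc}}
\newcommand{\DSE}{\mathsf{DSE}}
\newcommand{\OSE}{\mathsf{OSE}}

\begin{document}

\title{Irreducible magic governs the learnability of tunable quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magic measures the cost of simulating a quantum circuit at one setting of its angles, whereas learning concerns all settings at once. The two could be unrelated, since each setting might have its own short description. We prove that they are polynomially related for every circuit with independent uniform rotation angles, whatever its width, depth and fixed gates. The large Pauli coefficients of an evolved observable lie, with high probability, in one small set that does not depend on the angles. The stabilizer R\'enyi entropy of a typical output is at least a universal constant times the R\'enyi entropy of the average output. These facts characterize learnability circuit by circuit. The number of examples needed to predict a generic observable is polynomially equivalent to the \emph{irreducible magic}, the stabilizer extent that remains after the best angle-independent unitary is applied. We also give a classical surrogate that learns every circuit of polynomial irreducible magic, or polynomial Pauli sparsity, in polynomial time from single-shot data, without the circuit description or coherent access. A lower bound shows that this threshold is sharp. The main tool is a dimension-free moment inequality for circuit expectation values, proved by continuing a transport map to complex angles.
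\end{abstract}

\maketitle

\section{Introduction}

Resource theories quantify what makes a quantum system hard to reproduce classically~\cite{chitambar}. For stabilizer-based methods the relevant resource is magic. The stabilizer extent controls simulation by sums of stabilizer states~\cite{bravyi}, the stabilizer R\'enyi entropy gives a tractable measure for states~\cite{leone}, and the operator stabilizer entropy ($\OSE$) controls Pauli truncation in the Heisenberg picture~\cite{dowling,wangli}. Each of these refers to a single state or operator.

A classical surrogate has a different task. It is trained on data from a tunable circuit and must then predict mean values at new angles~\cite{schreiber,du}. Wang, Du and Tao~\cite{wdt} proposed a resource theory for this task in which fixed gates are free. Their measure, the dynamical stabilizer entropy ($\DSE$), is an entropy of trigonometric modes. They showed that circuits of low $\DSE$ can be learned with the help of a coherent quantum subroutine, and they drew a phase diagram in which the low-magic regime lies inside the learnable one.

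The link between magic and learning in that diagram is an inequality between two maxima, each taken separately over all circuits. It does not constrain an individual circuit. Indeed, one qubit prepared in $\ket{+}$ and rotated $d$ times has $\langle X\rangle=\cos(x_1+\dots+x_d)$, with $\OSE\le1$ and $\DSE\ge d-1$. There is also a general obstacle. A circuit might output a nearly stabilizer state at every setting, and yet visit exponentially many such states as the angles vary. Examples would then say little about new settings. This leaves the question: \textit{does the magic of the individual instances determine whether the family can be learned?}

We show that it does, once the magic removable by a fixed gate is discounted. First, we prove that the obstacle never occurs for independent uniform angles. If typical instances have short Pauli or stabilizer descriptions, then the whole family lies near one space of polynomially related dimension. Second, we deduce that for every circuit the irreducible magic and the sample complexity of predicting a generic observable agree up to polynomials. Third, we turn this structure into a polynomial-time surrogate and show that its threshold cannot be improved.

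\section{Main Result}

\subsection{Problem setup}

Let $\Arc(N,d)$ be the set of $N$-qubit circuits
\begin{equation}
U(\bx)=V_d\RZ(x_d)\cdots V_1\RZ(x_1)V_0,
\end{equation}
where each rotation acts on some qubit and the $V_j$ are arbitrary fixed unitaries. The angles are independent and uniform on $[-\pi,\pi]$, and $\E$ denotes their average. We write
\begin{equation}
\ket{\psi(\bx)}=U(\bx)\ket{0^N},\qquad
\bar\rho=\E\ket{\psi(\bx)}\!\bra{\psi(\bx)},\qquad
O(\bx)=U(\bx)^\dagger OU(\bx).
\end{equation}
The target is $f(\bx)=\bra{\psi(\bx)}O\ket{\psi(\bx)}$. As in Ref.~\cite{wdt}, its size is $\nu_f=\E f^2$, and a predictor $h$ has risk $\mathsf R(h)=\E|h-f|^2$.

For a nonzero observable, expand $O(\bx)=\|O\|_2\sum_Pc_P(\bx)P$ in Pauli strings, where $\|O\|_2^2=2^{-N}\Tr O^2$. The numbers $c_P(\bx)^2$ form a probability distribution, and $\OSE^{(\alpha)}[O(\bx)]$ is its R\'enyi entropy. The \emph{Pauli sparsity} $s_\epsilon$ is the least $s\ge1$ such that, when the $s$ largest coefficients of $O(\bx)$ are kept at each $\bx$, the $\ell_1$ norm of the discarded coefficients has mean square at most $\epsilon$.

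For states, the stabilizer R\'enyi entropy is $M_2(\psi)=-\log\big(2^{-N}\sum_P\bra\psi P\ket\psi^4\big)$. The stabilizer extent of a vector $v$ is the minimum of $(\sum_i|a_i|)^2$ over decompositions $v=\sum_ia_i\ket{s_i}$ into stabilizer states. Let $\mathcal K_\xi$ be the compact convex set of vectors of extent at most $\xi$, and define
\begin{equation}
\xi_\epsilon(\psi)=\min\big\{\xi\ge1:\ \E\dist(\psi(\bx),\mathcal K_\xi)^2\le\epsilon\big\}.
\end{equation}
Both $s_\epsilon$ and $\xi_\epsilon$ allow a different description at every $\bx$. They refer only to the output, and place no condition on intermediate steps of the circuit.

\subsection{From single instances to the whole family}

Everything rests on the following inequality, proved in SI~\ref{si:moment}.

\begin{lemma}[Informal]\label{lem:moment}
For every circuit and every observable with $\|O\|\le1$,
\begin{equation}\label{eq:moments}
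\E|f|^4\le\big(\E|f|^2\big)^{1+1/201},\qquad
\E|f|^2\le\big(\E|f|\big)^{1+1/101}.
\end{equation}
\end{lemma}

Boundedness alone gives the exponent $1$, which indicator functions attain. Lemma~\ref{lem:moment} says that a mean-value function cannot resemble the indicator of a small set, with or without signs. The gain is independent of $N$ and $d$. Applied to Pauli coefficients, it prevents a string from being large on a rare set of angles and negligible elsewhere. This gives our first theorem, proved in SI~\ref{si:lifting}.

\begin{theorem}\label{thm:lifting}
Let $U\in\Arc(N,d)$ and $\gamma=1/20301$.
\begin{itemize}
\item[\textnormal{(i)}] For every nonzero $O$ and $\delta\in(0,1)$ there is a fixed set of at most $\delta^{-1005}$ Pauli strings which, with probability at least $1-\delta$, contains every $P$ with $|c_P(\bx)|\ge\delta$. The averaged spectrum $w_P=\E c_P^2$ has Shannon entropy
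\begin{equation}\label{eq:ose}
\E\,\OSE^{(1)}[O(\bx)]\le H(w)\le101\;\E\,\OSE^{(1)}[O(\bx)].
\end{equation}
\item[\textnormal{(ii)}] With $S_2(\bar\rho)=-\log\Tr\bar\rho^2$ and the minimum taken over fixed unitaries,
\begin{equation}\label{eq:sre}
\gamma S_2(\bar\rho)\le\min_V\Big(-\log\E\,2^{-M_2(V\psi(\bx))}\Big)\le4S_2(\bar\rho).
\end{equation}
\end{itemize}
\end{theorem}

Part (ii) bounds a fourth-moment quantity using only the first moment of the ensemble. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr\big[M_2(\psi(\bx))\le\gamma S_2(\bar\rho)/2\big]\le2^{-\gamma S_2(\bar\rho)/2}.
\end{equation}
Thus every ansatz whose outputs form a state $1$-design has extensive magic at all but an exponentially small fraction of its angles.

\smallskip
\noindent\textbf{Remark.} Consider the product family $\bigotimes_{j=1}^N\RZ(x_j)\ket+$. On the grid $\{0,\pi/2,\pi,3\pi/2\}^N$ it has no magic, although $\bar\rho$ is maximally mixed. This grid reproduces the first three moments of the uniform ensemble for every circuit. Theorem~\ref{thm:lifting} therefore cannot follow from those moments. With uniform angles the same family has no entanglement, so the theorem has no analogue for entanglement.

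\subsection{Learnability in terms of irreducible magic}

Since fixed gates are free, we minimize over them. The \emph{irreducible magic} and the \emph{dynamical dimension} of a circuit are
\begin{equation}
\xi^*_\epsilon=\inf_V\xi_\epsilon(V\psi),\qquad
D_\epsilon=\min\{\operatorname{rank}\Pi:\ \Pi\text{ a projector},\ \Tr(\Pi\bar\rho)\ge1-\epsilon\}.
\end{equation}

To assign a sample complexity to one circuit, we let the observable be unknown. Draw $O$ from the Gaussian unitary ensemble, normalized so that $\nu_f$ has mean $1$. This distribution is invariant under fixed gates. A learner who knows $U$ chooses $n$ inputs and receives the exact values of $f$. Let $n_\epsilon$ be the least $n$ for which some learner has mean risk at most $\epsilon$. The error is thus relative to $\nu_f$, as in the lower bound of Ref.~\cite{wdt}.

\begin{theorem}\label{thm:char}
For every $U\in\Arc(N,d)$ and $0<\epsilon<1/10$,
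\begin{equation}\label{eq:char}
\xi^*_\epsilon\le D_\epsilon\le n_\epsilon,\qquad
D_{2\epsilon}\le\big(4\xi^*_\epsilon/\epsilon^2\big)^{4/\gamma},\qquad
n_{10\epsilon}\le D_{2\epsilon}^2/\epsilon .
\end{equation}
The lower bound on $n_\epsilon$ allows adaptive inputs. The upper bound uses independent uniform inputs.
\end{theorem}

The proof is in SI~\ref{si:char}. The middle inequality is the new one. The others use state compression and standard arguments for kernel regression. Together they show that a sequence of circuits is learnable from polynomially many examples at every inverse-polynomial relative error \emph{if and only if} its irreducible magic is polynomial at every such error.

This also describes the circuits that are learnable in this sense despite having high magic. The separating family of Ref.~\cite{wdt} hides a hard computation in a fixed block, which a single fixed gate undoes. Theorem~\ref{thm:char} shows that every example has this feature: one angle-independent unitary reduces its extent to a polynomial.

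\smallskip
\noindent\textbf{Remark.} The unitary $V$ need not be efficient, and small extent does not by itself provide an algorithm for finding a decomposition. Relative error is needed for the converse direction. At additive error, a highly scrambling circuit can be easy to predict simply because $f$ is nearly constant.

\subsection{Classical surrogates for low-magic circuits}

We now turn to running time, additive error and worst-case observables with $\|O\|\le1$. The learner knows only $d$, the order in which the angles enter, and an upper bound on the resource. One \emph{shot} at a chosen input $\bx$ returns an independent label $y\in[-1,1]$ with mean $f(\bx)$.

\begin{theorem}\label{thm:learn}
Suppose that $\xi^*_\epsilon\le\Xi$ or $s_\epsilon\le\Xi$. A classical algorithm using $\poly(d,\Xi,1/\epsilon,1/\delta)$ nonadaptive shots and arithmetic operations outputs a tensor-train surrogate $h$ with $\mathsf R(h)\le9\epsilon$, with probability at least $1-\delta$. The cost is independent of $N$ and of the number of fixed gates.
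\end{theorem}

The proof is in SI~\ref{si:learn}. If $\OSE^{(\alpha)}[O(\bx)]=\mathcal O(\log d)$ for all $\bx$ and a fixed $\alpha\in(0,1/2)$, then $s_\epsilon=\poly(d,1/\epsilon)$. Theorem~\ref{thm:learn} therefore places the low-magic regime inside the learnable regime in both the Schr\"odinger and Heisenberg pictures. The algorithm needs neither $U^\dagger$ nor coherent control of the angles. Its inputs are individually uniform, but come in pairs that share some coordinates.

The next theorem, proved in SI~\ref{si:lower}, gives the matching limitation.

\begin{theorem}\label{thm:lower}
Let $1\le m\le k\le d$. There is a family of circuits with a Pauli observable, all satisfying $\xi_0(\psi)\le2^{k+1}$ and $s_0\le4^{k+1}$, for which any learner reaching risk $18^{-m}/4$ with probability at least $1/2$ needs at least $\frac18(k/18m)^m-1$ shots.
\end{theorem}

Taking $m=\lceil\log d\rceil$ makes the risk inverse polynomial. Hence the class of circuits with resource at most $\Xi$ is learnable in time $\poly(d,1/\epsilon)$ when $\log\Xi=\mathcal O(\log d)$, and is not when $\log\Xi=\omega(\log d)$.

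\section{Discussions}

The magic of typical instances controls the dimension of a tunable family, and after minimization over fixed gates the two are polynomially equivalent. Learnability can therefore be characterized using a resource already familiar from simulation.

Several questions remain. Our exponents are large and have not been optimized, so the results describe scaling and do not give practical sample sizes. The proofs use that each angle is uniform and enters once, and they make no claim for shared parameters. We treat stabilizer extent, and do not know whether approximate stabilizer rank also controls the dynamical dimension. Finally, it would be interesting to determine which other sets of free states satisfy Theorem~\ref{thm:char}, given that product states do not.

\appendix
\renewcommand{\appendixname}{SI}

\section{Preliminary}

\subsection{Notation}

We write $\log$ for the base-two logarithm and $\ln$ for the natural one. For operators, $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. For functions, norms and inner products are those of $L^2$ with the uniform probability measure. The first $k$ angles are $\bx_{\le k}$, and $\bx_{<k}$ and $\bx_{>k}$ are defined likewise. We factor $U=U_{>k}U_{\le k}$ accordingly. Sums over $P$ or $Q$ run over the $4^N$ Hermitian Pauli strings.

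\subsection{Literature review}

\noindent\textbf{Magic and learning.} The closest work is Ref.~\cite{wdt}, from which we take the circuit model, the choice of free operations and the question. Single states prepared with few non-Clifford gates are efficiently learnable~\cite{grewal}, but that result does not relate different angle settings. For output distributions, simulability need not imply learnability~\cite{hinsche}, and Ref.~\cite{delrey} compares the two numerically. The role of the kernel spectrum in generalization is well known~\cite{kubler}. Our contribution to Theorem~\ref{thm:char} is to control the dimension by magic.

\medskip
\noindent\textbf{Magic of random circuits.} Stabilizer entropies have been computed for Haar-random states, brickwork circuits and fermionic Gaussian states~\cite{leone,turkeshi1,turkeshi2}. Ref.~\cite{maronese} studies the relation between magic and expressibility numerically. Theorem~\ref{thm:lifting} has weaker constants than such calculations, but applies to every architecture.

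\medskip
\noindent\textbf{Classical surrogates.} Existing guarantees assume small gradients~\cite{du}, small $\DSE$~\cite{wdt}, product inputs~\cite{hcp,chen}, or known locally scrambling circuits~\cite{angrisani}. In the last two settings the general bounds in those references are quasi-polynomial at inverse-polynomial error. Ref.~\cite{shin} learns tensor-train surrogates by cross interpolation when the coefficient tensor is compressible. We derive compressibility from magic. Our algorithm combines the sweep of matrix-product-state tomography~\cite{cramer}, in its agnostic form~\cite{bakshi}, with the paired queries of Kushilevitz and Mansour~\cite{km}.

\medskip
\noindent\textbf{Moment inequalities.} General anticoncentration bounds for polynomials deteriorate with the total degree~\cite{carbery,fefferman}, which here can equal $d$. Our proof uses the triangular map of Knothe and Rosenblatt~\cite{knothe}, and the coordinatewise transport--entropy argument of Marton and Talagrand~\cite{marton}. The new step is to center this map so that it is a martingale, and then continue it to complex times inside the circuit.

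\section{Dimension-free moment inequality---Proof of Lemma~\ref{lem:moment}}\label{si:moment}

\begin{definition}\label{def:landscape}
A \emph{landscape} is a function $f(\bx)=\Tr[A\,W(\bx)BW(\bx)^\dagger]$ with $\|A\|\le1$, $\|B\|_1\le1$ and
\begin{equation}
W(\bx)=C_d\,e^{-ix_dG_d/2}\cdots C_1\,e^{-ix_1G_1/2}\,C_0 ,
\end{equation}
where all operators are finite matrices, $\|C_j\|\le1$, and each $G_j$ is Hermitian with $G_j^2=\mathbb I$. The angles may be relabelled.
\end{definition}

A landscape is a trigonometric polynomial with $|f|\le1$. By dilation, the definition also covers circuits whose fixed blocks are arbitrary channels.

\begin{lemma-non}[Formal statement of Lemma~\ref{lem:moment}]
Let $f\not\equiv0$ be a landscape and $\Lambda(p)=-\ln\E|f|^p$. For $p\ge1/4$,
\begin{equation}\label{eq:ode}
\Lambda(p)\le p(1+50p)\Lambda'(p).
\end{equation}
Equivalently, $(50+1/p)\Lambda(p)$ is nondecreasing. Comparing $p=2$ with $p=4$, and $p=1$ with $p=2$, gives Eq.~\eqref{eq:moments}.
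\end{lemma-non}

\subsection{A boundary estimate for subharmonic functions}

The following is a form of the classical Hopf lemma for a slit disc.

\begin{lemma}\label{lem:slit}
Let $F$ be subharmonic on $\mathbb C$, with $F(0)=0$ and $F\le0$ on $[0,R]$. If $b$ is continuous and $F(Re^{i\varphi})\le b(\varphi)$ for $0\le\varphi\le2\pi$, then
\begin{equation}
\int_0^{2\pi}b(\varphi)\sin(\varphi/2)\,d\varphi\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\tilde F(z)=F(Rz^2)$ is subharmonic, even, and nonpositive on $[-1,1]$. Let $J$ be the Poisson integral on the unit disc of the odd function of $\vartheta$ that equals $b(2\vartheta)$ for $0<\vartheta<\pi$. Then
\begin{equation}
J(re^{i\vartheta})=\sum_{n\ge1}j_nr^n\sin n\vartheta,\qquad
j_1=\frac1\pi\int_0^{2\pi}b(\varphi)\sin(\varphi/2)\,d\varphi .
\end{equation}
On the upper half-disc, $\tilde F-J$ is subharmonic and bounded above. Its upper limit is nonpositive at every boundary point except possibly $\pm1$. For functions bounded above, the maximum principle allows finitely many exceptional boundary points~\cite{ransford}. Hence $\tilde F\le J$ there. By evenness and the sub-mean-value inequality,
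\begin{equation}
0=\tilde F(0)\le\frac1\pi\int_0^\pi\tilde F(re^{i\vartheta})\,d\vartheta\le\frac2\pi j_1r+\mathcal O(r^2).
\end{equation}
Letting $r\to0$ gives $j_1\ge0$.
\end{proof}

\subsection{Transport to complex angles}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Fix $p\ge1/4$. Let $\mu=|f|^p/\E|f|^p$, and let $\E_\mu$ denote the average with this density. Put
\begin{equation}
\ell=-\E_\mu\ln|f|=\Lambda'(p),\qquad \Delta=\E_\mu\ln\mu .
\end{equation}
Both are finite and nonnegative, and $\Lambda(p)=p\ell+\Delta$. It suffices to prove $\Delta\le50p^2\ell$.

\smallskip
\noindent\underline{A centered transport map}. Let $\mu_k(\bx_{\le k})$ be the uniform average of $\mu$ over $\bx_{>k}$, with $\mu_0=1$. Set $m_k=\mu_k/\mu_{k-1}$ where $\mu_{k-1}>0$, and $m_k=1$ elsewhere. For fixed $\bx_{<k}$, the function $m_k$ is continuous, nonnegative and periodic in $x_k$, with mean one. It is the conditional density of $x_k$ under $\mu$. On $\{\mu>0\}$ we have $\mu=\prod_km_k$, so $\Delta=\sum_k\E_\mu\ln m_k$.

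Define $u_k(\bx_{\le k})$, periodic in $x_k$, by
\begin{equation}\label{eq:center}
\frac{\partial u_k}{\partial x_k}=m_k-1,\qquad \int_{-\pi}^{\pi}u_km_k\,dx_k=0 .
\end{equation}
The second condition says that $\E_\mu[u_k\mid\bx_{<k}]=0$. Write $\lambda_k=\frac1{2\pi}\int|m_k-1|\,dx_k\le2$. As $x_k$ varies, $u_k$ ranges over an interval of length at most $\int(m_k-1)_+\,dx_k=\pi\lambda_k$. Thus $|u_k|\le2\pi$, and its conditional variance is at most $\pi^2\lambda_k^2/4$. Pinsker's inequality gives $\lambda_k^2\le2\E_\mu[\ln m_k\mid\bx_{<k}]$. Therefore
\begin{equation}\label{eq:cost}
\sum_k\E_\mu u_k^2\le\frac{\pi^2}2\Delta .
\end{equation}

Extend $f$ to an entire function on $\mathbb C^d$, and define
\begin{equation}
L(t)=\E_\mu\ln\big|f(\bx+t\,\bu(\bx))\big|,\qquad t\in\mathbb C .
\end{equation}
The integrands are subharmonic in $t$ and uniformly bounded above on compact sets. By Fatou's lemma and Fubini's theorem, $L$ is subharmonic. Also $L(0)=-\ell$.

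\smallskip
\noindent\underline{Real times}. Let $0\le s<1$. For fixed $\bx_{<k}$, the map $x_k\mapsto x_k+su_k$ is a diffeomorphism of the circle with derivative $1-s+sm_k>0$. Changing variables in the order $x_d,\dots,x_1$ gives
\begin{equation}
\E|f|^p=\E\Big[|f(\bx+s\bu)|^p\prod_k(1-s+sm_k)\Big]
\ge\E_\mu\Big[\mu^{-1}|f(\bx+s\bu)|^p\prod_k(1-s+sm_k)\Big].
\end{equation}
Take logarithms, and use Jensen's inequality together with $\ln(1-s+sm)\ge s\ln m$. This yields $-p\ell-\Delta\ge-\Delta+pL(s)+s\Delta$, that is,
\begin{equation}\label{eq:real}
L(s)\le-\ell-s\Delta/p .
\end{equation}

\smallskip
\noindent\underline{Complex times}. By the singular value decomposition of $B$, after adding an idle reference system there are vectors $v,v'$ of norm at most one with
\begin{equation}
f(\bm z)=\big\langle W(\bar{\bm z})v',\,A\,W(\bm z)v\big\rangle,\qquad \bm z\in\mathbb C^d .
\end{equation}
Fix $t$ with imaginary part $\tau$, and put $\bm z=\bx+t\bu(\bx)$. Let $v_0=C_0v$ and $v_k=C_ke^{-iz_kG_k/2}v_{k-1}$. Define $\zeta_k=\langle v_{k-1},G_kv_{k-1}\rangle/\|v_{k-1}\|^2\in[-1,1]$, with $\zeta_k=0$ if $v_{k-1}=0$. Hoeffding's lemma for a $\pm1$ variable of mean $\zeta_k$ gives
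\begin{equation}
\|v_k\|^2\le\|v_{k-1}\|^2\big(\cosh\tau u_k+\zeta_k\sinh\tau u_k\big)
\le\|v_{k-1}\|^2\exp\big(\tau\zeta_ku_k+\tau^2u_k^2/2\big).
\end{equation}
The number $\zeta_k$ depends only on $\bx_{<k}$. By Eq.~\eqref{eq:center}, $\E_\mu\zeta_ku_k=0$. This is where we use that each angle enters once. Consequently,
\begin{equation}
\E_\mu\ln\|W(\bm z)v\|\le\frac{\tau^2}4\sum_k\E_\mu u_k^2 .
\end{equation}
The same bound holds for $W(\bar{\bm z})v'$. Using $\|A\|\le1$ and Eq.~\eqref{eq:cost}, we obtain
\begin{equation}\label{eq:complex}
L(t)\le\frac{\pi^2}4\Delta\,(\operatorname{Im}t)^2\qquad\text{for all }t\in\mathbb C .
\end{equation}

\smallskip
\noindent\underline{Combining the bounds}. Let $R=1/(8p)\le1/2$ and $F(t)=L(t)+\ell+(\Delta/p)\operatorname{Re}t$. By Eqs.~\eqref{eq:real} and~\eqref{eq:complex}, Lemma~\ref{lem:slit} applies with
\begin{equation}
b(\varphi)=\ell+\frac{\Delta R}p\cos\varphi+\frac{\pi^2}4\Delta R^2\sin^2\varphi .
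\end{equation}
The integrals of $1$, $\cos\varphi$ and $\sin^2\varphi$ against $\sin(\varphi/2)$ on $[0,2\pi]$ are $4$, $-4/3$ and $32/15$. Hence
\begin{equation}
\ell\ge\frac{\Delta R}{3p}-\frac{2\pi^2}{15}\Delta R^2=\frac{20-\pi^2}{480}\,\frac{\Delta}{p^2}\ge\frac{\Delta}{50p^2},
\end{equation}
as required.
\end{proof}

\section{Magic of instances and entropy of the family---Proof of Theorem~\ref{thm:lifting}}\label{si:lifting}

\subsection{Operators}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}(i)]
Each $c_P$ is a landscape, with $A=P$, $W=U^\dagger$ and $B=O/(2^N\|O\|_2)$. Here $\|B\|_1\le1$ by Cauchy--Schwarz. Since $\sum_Pw_P=1$, the set $\mathcal S_\tau=\{P:w_P\ge\tau\}$ has at most $1/\tau$ elements. Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:dict}
\E\sum_{P\notin\mathcal S_\tau}c_P^4\le\sum_{P\notin\mathcal S_\tau}w_P^{1+1/201}\le\tau^{1/201}.
\end{equation}
By Markov's inequality, some $P\notin\mathcal S_\tau$ has $|c_P|\ge\delta$ with probability at most $\tau^{1/201}\delta^{-4}$. This equals $\delta$ when $\tau=\delta^{1005}$.

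Applied to $c_P$ at $p=2$, Eq.~\eqref{eq:ode} reads
\begin{equation}
w_P\ln(1/w_P)\le101\,\E\big[c_P^2\ln(1/c_P^2)\big].
\end{equation}
Summing over $P$ gives the upper bound in Eq.~\eqref{eq:ose}. The lower bound is concavity of entropy.
\end{proof}

\subsection{States}

For a vector $\phi$, not necessarily normalized, let $\Gamma(\phi)=2^{-N}\sum_P\bra\phi P\ket\phi^4$. The projector onto a stabilizer state $\ket s$ is the average of $2^N$ signed Pauli strings. H\"older's inequality therefore gives
\begin{equation}\label{eq:fid}
|\braket{s|\phi}|^8\le\Gamma(\phi).
\end{equation}

\begin{lemma}\label{lem:purity}
Let $C$ be a fixed $N$-qubit operator with $\|C\|\le1$. Put $\phi(\bx)=C\psi(\bx)$ and $\sigma=\E\ket\phi\!\bra\phi$. Then $\E\,\Gamma(\phi)\le(\Tr\sigma^2)^\gamma$.
\end{lemma}

\begin{proof}
The functions $g_P=\bra\phi P\ket\phi$ are landscapes, and $2^{-N}\sum_Pg_P^2=\|\phi\|^4\le1$. Put $a_P=\E g_P^2$. By Lemma~\ref{lem:moment}, H\"older's inequality and $2^{-N}\sum_Pa_P\le1$,
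\begin{equation}\label{eq:step1}
\E\,\Gamma(\phi)\le2^{-N}\sum_Pa_P^{1+1/201}\le\Big(2^{-N}\sum_Pa_P^2\Big)^{1/201}.
\end{equation}

Let $\bx'$ be an independent copy of $\bx$, and define
\begin{equation}
q_Q(\bx,\bx')=|\bra{\phi(\bx')}Q\ket{\phi(\bx)}|^2=2^{-N}\sum_P\chi(P,Q)\,g_P(\bx)g_P(\bx'),
\end{equation}
where $QPQ=\chi(P,Q)P$. This is the symplectic Fourier transform familiar from stabilizer testing~\cite{gross}. Orthogonality of the characters $\chi(P,\cdot)$ gives
\begin{equation}
\sum_Qq_Q=2^N\|\phi(\bx)\|^2\|\phi(\bx')\|^2\le2^N,\qquad
\sum_Qq_Q^2=\sum_Pg_P(\bx)^2g_P(\bx')^2 .
\end{equation}
Each $q_Q$ is a nonnegative landscape in $2d$ angles, with $W=U(\bx')^\dagger C^\dagger QC\,U(\bx)$ and $A=B=\ket{0^N}\!\bra{0^N}$. Its mean is $\Tr(\sigma Q\sigma Q)\le\Tr\sigma^2$. A second application of Lemma~\ref{lem:moment} yields
\begin{equation}
2^{-N}\sum_Pa_P^2=2^{-N}\sum_Q\E q_Q^2\le2^{-N}\sum_Q(\E q_Q)^{1+1/101}\le(\Tr\sigma^2)^{1/101}.
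\end{equation}
Insert this in Eq.~\eqref{eq:step1}, and note that $201\cdot101=1/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}(ii)]
The lower bound is Lemma~\ref{lem:purity} with $C=V$. For the upper bound, let $V$ send a top eigenvector of $\bar\rho$ to $\ket{0^N}$. By Eq.~\eqref{eq:fid} and Jensen's inequality,
\begin{equation}
\E\,\Gamma(V\psi)\ge\big(\E|\bra{0^N}V\ket\psi|^2\big)^4=\|\bar\rho\|^4\ge(\Tr\bar\rho^2)^4 .
\end{equation}
This completes the proof.
\end{proof}

\noindent\underline{Remark}. Suppose all $V_j$ are Clifford gates. Averaging a rotation removes exactly the stabilizers that anticommute with its generator. Thus $\bar\rho$ is maximally mixed on a stabilizer code, of dimension $2^r$ say, which is computable in polynomial time. Every output lies in this code, so $M_2(\psi(\bx))\le r$. Eq.~\eqref{eq:tail} gives $M_2(\psi(\bx))>\gamma r/2$ with probability at least $1-2^{-\gamma r/2}$. Gaussian elimination therefore determines the typical magic of any such circuit up to universal constants.

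\section{Characterization of sample complexity---Proof of Theorem~\ref{thm:char}}\label{si:char}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We prove the four inequalities separately.

\smallskip
\noindent\underline{Dimension is bounded by magic}. Suppose $\xi_\epsilon(\psi)\le\xi$, and let $v(\bx)$ be the point of $\mathcal K_\xi$ nearest to $\psi(\bx)$. Let $\Pi$ project onto the eigenvectors of $\bar\rho$ with eigenvalue at least $\tau$, so that $\operatorname{rank}\Pi\le1/\tau$. Put $\phi=(\mathbb I-\Pi)\psi$. Its average state $\sigma$ satisfies $\Tr\sigma^2\le\tau$. Expanding $v$ in stabilizer states and using Eq.~\eqref{eq:fid},
\begin{equation}
\|\phi\|^2=\braket{\phi|v}+\braket{\phi|\psi-v}
\le\sqrt\xi\,\Gamma(\phi)^{1/8}+\tfrac12\|\phi\|^2+\tfrac12\|\psi-v\|^2 .
\end{equation}
By Lemma~\ref{lem:purity} and concavity, $\E\|\phi\|^2\le2\sqrt\xi\,\tau^{\gamma/8}+\epsilon$. For $\tau=(\epsilon^2/4\xi)^{4/\gamma}$ this equals $2\epsilon$. Hence $D_{2\epsilon}\le(4\xi/\epsilon^2)^{4/\gamma}$. The same argument applies to each family $V\psi$, and $D_{2\epsilon}$ does not depend on $V$. We may therefore replace $\xi$ by $\xi^*_\epsilon$.

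\smallskip
\noindent\underline{Magic is bounded by dimension}. Let $\Pi$ attain $D_\epsilon$. As in Schumacher compression~\cite{schumacher}, let $V$ map its range onto the span of $D_\epsilon$ computational basis states. By Cauchy--Schwarz, $V\Pi\psi(\bx)$ has extent at most $D_\epsilon$. Its mean squared distance from $V\psi(\bx)$ is at most $\epsilon$. Thus $\xi^*_\epsilon\le D_\epsilon$.

\smallskip
\noindent\underline{Lower bound on the sample size}. Equip the Hermitian matrices with the inner product $\Tr(XY)$. Then $O$ is a standard Gaussian vector, $\rho(\bx)=\ket{\psi(\bx)}\!\bra{\psi(\bx)}$ is a unit vector, and $f(\bx)$ is their inner product. Let $\mathcal E$ be the span of $\rho(\bx^{(1)}),\dots,\rho(\bx^{(n)})$. The data determine the component of $O$ in $\mathcal E$. Conditionally on the data, the orthogonal component remains standard Gaussian, also for adaptive inputs. The least conditional risk is therefore $\E\dist(\rho(\bx),\mathcal E)^2$, attained by the posterior mean.

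Let $\Pi$ project onto the span of the $n$ training states. Every $X\in\mathcal E$ satisfies $X=\Pi X\Pi$, so
\begin{equation}
\dist(\rho(\bx),\mathcal E)^2\ge1-\bra{\psi(\bx)}\Pi\ket{\psi(\bx)}^2\ge1-\bra{\psi(\bx)}\Pi\ket{\psi(\bx)}.
\end{equation}
The average of the right side is $1-\Tr(\Pi\bar\rho)$, which exceeds $\epsilon$ if $n<D_\epsilon$. Hence $n_\epsilon\ge D_\epsilon$.

\smallskip
\noindent\underline{Upper bound on the sample size}. Let $r_1,\dots,r_{n+1}$ be independent copies of the vector $\rho(\bx)$. Put $T=\sum_ir_ir_i^\top$ and $t_i=r_i^\top(T-r_ir_i^\top+\mathbb I)^{-1}r_i$. Then $t_i\le1$, and $t_i$ is at least the squared distance from $r_i$ to the span of the other vectors. The Sherman--Morrison formula gives $r_i^\top(T+\mathbb I)^{-1}r_i=t_i/(1+t_i)\ge t_i/2$. By exchangeability, the mean risk with $n$ uniform inputs is at most
\begin{equation}
\frac2{n+1}\,\E\Tr\big[T(T+\mathbb I)^{-1}\big].
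\end{equation}
Let $\Pi$ attain $D=D_{2\epsilon}$. The subspace $\{X:X=\Pi X\Pi\}$ has real dimension $D^2$. The component of $r_i$ orthogonal to it has mean squared norm $\E[1-\bra\psi\Pi\ket\psi^2]\le4\epsilon$. Evaluate the trace using $T(T+\mathbb I)^{-1}\le\mathbb I$ on this subspace and $T(T+\mathbb I)^{-1}\le T$ on its complement. The risk is at most $2D^2/(n+1)+8\epsilon$, which is at most $10\epsilon$ for $n=\lfloor D^2/\epsilon\rfloor$.
\end{proof}

\section{Efficient classical surrogate---Proof of Theorem~\ref{thm:learn}}\label{si:learn}

Let $\mathcal H$ be the real function space with orthonormal basis $\{1,\sqrt2\cos x,\sqrt2\sin x\}$, so that $f\in\mathcal H^{\otimes d}$. For $1\le k\le d$, view $g\in\mathcal H^{\otimes d}$ as an operator $g^{[k]}:\mathcal H^{\otimes(d-k)}\to\mathcal H^{\otimes k}$. Define $\|g\|_\times=\max_k\|g^{[k]}\|_1$. The trace norm of a product is at most the product of the Hilbert--Schmidt norms. Hence
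\begin{equation}\label{eq:factor}
g(\bx)=\langle a(\bx_{\le k}),b(\bx_{>k})\rangle
\quad\Longrightarrow\quad
\|g^{[k]}\|_1\le\sqrt{\E\|a\|^2\;\E\|b\|^2}.
\end{equation}

\subsection{Learning from paired inputs}

\begin{lemma}\label{lem:sweep}
Let $\beta\ge1$ and $\epsilon,\delta\in(0,1)$. With $\poly(d,\beta,1/\epsilon,1/\delta)$ nonadaptive shots and arithmetic operations, one can construct a tensor train $h$ such that, with probability at least $1-\delta$,
\begin{equation}
\mathsf R(h)\le\min_{\|g\|_\times\le\beta}\|f-g\|^2+\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\epsilon^2/(48d^2\beta^2)$. Starting from $\mathcal V_0=\mathbb R$, we build subspaces $\mathcal V_k\subseteq\mathcal V_{k-1}\otimes\mathcal H$ of dimension at most $1/\theta$.

\smallskip
\noindent\underline{One step}. Let $\bm b$ list the product orthonormal basis of $\mathcal V_{k-1}\otimes\mathcal H$. Let $M$ be the compression of $f^{[k]}f^{[k]\top}$ to this space, so that $M\ge0$ and $\Tr M\le1$. Draw two prefixes $\bm a,\bm a'\in[-\pi,\pi]^k$ and one suffix $\bm w\in[-\pi,\pi]^{d-k}$, independently and uniformly. Take shots $y,y'$ at $(\bm a,\bm w)$ and $(\bm a',\bm w)$. The matrix $yy'\,\bm b(\bm a)\bm b(\bm a')^\top$ has mean $M$, and its mean squared Frobenius norm is at most $9/\theta^2$.

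Let $\hat M$ be the symmetrized average of $\lceil18d/(\theta^4\delta)\rceil$ fresh samples. By Chebyshev's inequality, $\|\hat M-M\|\le\theta$ except with probability $\delta/(2d)$. Let $\mathcal V_k$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $2\theta$, and let $\mathcal W_k$ be its orthogonal complement in $\mathcal V_{k-1}\otimes\mathcal H$. On the good event, the compression of $M$ to $\mathcal V_k$ is at least $\theta$, so $\dim\mathcal V_k\le1/\theta$. Its compression to $\mathcal W_k$ is at most $3\theta$. The algorithm aborts if the dimension bound fails.

\smallskip
\noindent\underline{Truncation error}. Suppose all $d$ steps are good. Let $e_k$ be the projection of $f$ onto $\mathcal W_k\otimes\mathcal H^{\otimes(d-k)}$, so that $\|e_k^{[k]}\|\le\sqrt{3\theta}$. These $d$ spaces and $\mathcal V_d$ decompose $\mathcal H^{\otimes d}$ orthogonally. Thus $e=\sum_ke_k$ is the component of $f$ orthogonal to $\mathcal V_d$. For $\|g\|_\times\le\beta$, duality of the operator and trace norms gives
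\begin{equation}
\|e\|^2=\sum_k\langle e_k,g\rangle+\langle e,f-g\rangle\le d\beta\sqrt{3\theta}+\tfrac12\|e\|^2+\tfrac12\|f-g\|^2 .
\end{equation}
Hence $\|e\|^2\le\|f-g\|^2+\epsilon/2$.

\smallskip
\noindent\underline{Estimation error}. For an orthonormal basis $\{\varphi_i\}$ of $\mathcal V_d$, estimate $\langle f,\varphi_i\rangle$ by averaging $y\varphi_i(\bx)$ over $\lceil4/(\theta\epsilon\delta)\rceil$ fresh uniform inputs. Let $h$ have these coefficients. Their total squared error has mean at most $\epsilon\delta/4$, so it is at most $\epsilon/2$ except with probability $\delta/2$. Adding the two errors proves the risk bound.

The basis of $\mathcal V_k$ is stored through its coefficients in $\mathcal V_{k-1}\otimes\mathcal H$. Thus $h$ is a tensor train of bond dimension at most $1/\theta$, and all basis functions can be evaluated at a point in $\mathcal O(d/\theta^2)$ operations. No input depends on an observed label.
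\end{proof}

\subsection{Approximants from low magic}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Lemma~\ref{lem:sweep}, it suffices to find $g$ with $\|f-g\|^2\le8\epsilon$ and $\|g\|_\times\le\poly(\Xi/\epsilon)$. The learner does not need to know $g$.

\smallskip
\noindent\underline{Small irreducible magic}. Let $\Pi$ attain $D_{2\epsilon}$, and set $g=\bra\psi\Pi O\Pi\ket\psi$. Then $|f-g|\le2\|(\mathbb I-\Pi)\psi\|$, so $\|f-g\|^2\le8\epsilon$. At each cut,
\begin{equation}
g=\Tr\big[\,U_{\le k}\ket{0^N}\!\bra{0^N}U_{\le k}^\dagger\;U_{>k}^\dagger\Pi O\Pi U_{>k}\big].
\end{equation}
The two factors have Hilbert--Schmidt norms $1$ and at most $\sqrt{D_{2\epsilon}}$. By Eq.~\eqref{eq:factor} and Theorem~\ref{thm:char}, $\|g\|_\times\le(4\Xi/\epsilon^2)^{2/\gamma}$.

\smallskip
\noindent\underline{Small Pauli sparsity}. Let $s=s_\epsilon$ and $\tau=(\epsilon/s^{3/2})^{402}$. With $\mathcal S_\tau$ as in Eq.~\eqref{eq:dict}, set
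\begin{equation}
Y=\sum_{P\in\mathcal S_\tau}\bra{0^N}P\ket{0^N}P,\qquad g(\bx)=2^{-N}\Tr[Y\,O(\bx)].
\end{equation}
Let $\mathcal T_{\bx}$ index the $s$ largest coefficients at $\bx$. Since $\|O\|_2\le1$,
\begin{equation}
|f-g|\le\|O\|_2\sum_{P\notin\mathcal T_{\bx}}|c_P|+\sum_{P\in\mathcal T_{\bx}\setminus\mathcal S_\tau}|c_P| .
\end{equation}
The first term has mean square at most $\epsilon$ by definition. The second is at most $s^{3/4}(\sum_{P\notin\mathcal S_\tau}c_P^4)^{1/4}$. By Eq.~\eqref{eq:dict}, its mean square is at most $s^{3/2}\tau^{1/402}=\epsilon$. Hence $\|f-g\|^2\le4\epsilon$. At each cut,
\begin{equation}
g=2^{-N}\Tr\big[\,U_{\le k}YU_{\le k}^\dagger\;U_{>k}^\dagger OU_{>k}\big],
\end{equation}
so Eq.~\eqref{eq:factor} gives $\|g\|_\times\le\|Y\|_2\|O\|_2\le\tau^{-1/2}$.
\end{proof}

\noindent\underline{Remark}. For $q=2\alpha\in(0,1)$, the entries of $c$ beyond the largest $s$ have $\ell_1$ norm at most $s^{1-1/q}\|c\|_q$. If $\OSE^{(\alpha)}\le\mathcal M$ at every $\bx$, then $\|c\|_q\le2^{(1-\alpha)\mathcal M/q}$. This gives $s_\epsilon\le\poly(2^{\mathcal M}/\epsilon)$ for fixed $\alpha$, as used in the main text.

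\section{Lower bound on the number of shots---Proof of Theorem~\ref{thm:lower}}\label{si:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\binom km$. For signs $\bm b=(b_S)$ indexed by the $m$-element subsets of $\{1,\dots,k\}$, define on $\{\pm1\}^k$
\begin{equation}
p_{\bm b}(z)=K^{-1/2}\sum_Sb_S\prod_{j\in S}z_j,\qquad g_{\bm b}=\operatorname{sign}p_{\bm b},
\end{equation}
with $\operatorname{sign}0=1$. Bonami's lemma states that $\E p^4\le9^m(\E p^2)^2$ for a polynomial of degree $m$ in uniform signs~\cite{odonnell}. Since $\E p_{\bm b}^2=1$, H\"older's inequality gives $\E|p_{\bm b}|\ge3^{-m}$.

Use $k+1$ qubits. Apply $H\RZ(x_j)H$ to qubit $j\le k$, and apply the other $d-k$ rotations to the last qubit while it is in $\ket0$. Then compute $g_{\bm b}$ reversibly into the last qubit, and measure $Z$ there. The bounds on $\xi_0$ and $s_0$ hold for every circuit on $k+1$ qubits. In terms of the Boolean Fourier coefficients of $g_{\bm b}$, the target is
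\begin{equation}
f_{\bm b}(\bx)=\sum_{S\subseteq\{1,\dots,k\}}\hat g_{\bm b}(S)\prod_{j\in S}\cos x_j .
\end{equation}
The function $q_{\bm b}=K^{-1/2}\sum_{|S|=m}b_S\prod_{j\in S}(\sqrt2\cos x_j)$ has norm one. With $\epsilon=18^{-m}/4$,
\begin{equation}
\langle f_{\bm b},q_{\bm b}\rangle=2^{-m/2}\,\E|p_{\bm b}|\ge2\sqrt\epsilon .
\end{equation}
Clip the predictor to $[-1,1]$, which cannot increase its risk. Risk at most $\epsilon$ then requires $\langle h,q_{\bm b}\rangle\ge\sqrt\epsilon$. For a fixed $h$ with $\|h\|\le1$ and uniformly random $\bm b$, Hoeffding's inequality bounds the probability of this event by $e^{-K\epsilon/2}$.

Once its internal randomness is fixed, a learner using $n$ binary shots has at most $2^n$ possible outputs, even if it is adaptive. Its success probability, averaged over $\bm b$, is at most $2^ne^{-K\epsilon/2}$. For this to reach $1/2$ we need
\begin{equation}
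n\ge\frac{K\epsilon}2-1\ge\frac18\Big(\frac k{18m}\Big)^m-1 .
\end{equation}
This completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{chitambar} E. Chitambar and G. Gour, Quantum resource theories, Rev. Mod. Phys. \textbf{91}, 025001 (2019).
\bibitem{bravyi} S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, and M. Howard, Simulation of quantum circuits by low-rank stabilizer decompositions, Quantum \textbf{3}, 181 (2019).
\bibitem{leone} L. Leone, S. F. E. Oliviero, and A. Hamma, Stabilizer R\'enyi entropy, Phys. Rev. Lett. \textbf{128}, 050402 (2022).
\bibitem{dowling} N. Dowling, P. Kos, and X. Turkeshi, Magic of the Heisenberg picture, arXiv:2408.16047.
\bibitem{wangli} H. Wang and Y. Li, Efficient Pauli truncation from operator stabilizer R\'enyi entropy, arXiv:2611.07545.
\bibitem{schreiber} F. J. Schreiber, J. Eisert, and J. J. Meyer, Classical surrogates for quantum learning models, arXiv:2206.11740.
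\bibitem{du} Y. Du, M.-H. Hsieh, and D. Tao, Efficient learning for linear properties of bounded-gate quantum circuits, arXiv:2408.12199.
\bibitem{wdt} X. Wang, Y. Du, and D. Tao, Learnable yet not simulable: a quantum resource theory of learning models, arXiv:2608.02325.
\bibitem{grewal} S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, Efficient learning of quantum states prepared with few non-Clifford gates, arXiv:2305.13409.
\bibitem{hinsche} M. Hinsche \emph{et al.}, One $T$ gate makes distribution learning hard, Phys. Rev. Lett. \textbf{130}, 240602 (2023).
\bibitem{delrey} J. P. d'El-Rey, R. O. Vallejos, and F. de Melo, Comparing classical simulation and sample-based learning of quantum systems, arXiv:2605.28986.
\bibitem{kubler} J. M. K\"ubler, S. Buchholz, and B. Sch\"olkopf, The inductive bias of quantum kernels, Adv. Neural Inf. Process. Syst. \textbf{34} (2021).
\bibitem{turkeshi1} X. Turkeshi, E. Tirrito, and P. Sierant, Magic spreading in random quantum circuits, Nat. Commun. \textbf{16}, 2575 (2025).
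\bibitem{turkeshi2} X. Turkeshi, P. Sierant, and P. S. Tarabunga, Pauli spectrum and nonstabilizerness of random fermionic Gaussian states, arXiv:2609.15739.
\bibitem{maronese} M. Maronese, F. Ferrari, M. Vandelli, and D. Dragoni, High-expressibility quantum neural networks using only classical resources, arXiv:2506.13605.
\bibitem{hcp} H.-Y. Huang, S. Chen, and J. Preskill, Learning to predict arbitrary quantum processes, PRX Quantum \textbf{4}, 040337 (2023).
\bibitem{chen} S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange, and J. Li, Predicting quantum channels over general product distributions, arXiv:2409.03684.
\bibitem{angrisani} A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, and H.-Y. Huang, Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.
\bibitem{shin} S. Shin, R. Sweke, and J. Eisert, Learning quantum functions using tensor cross interpolation, arXiv:2611.35116.
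\bibitem{cramer} M. Cramer \emph{et al.}, Efficient quantum state tomography, Nat. Commun. \textbf{1}, 149 (2010).
\bibitem{bakshi} A. Bakshi \emph{et al.}, Learning the closest product state, arXiv:2411.04283.
\bibitem{km} E. Kushilevitz and Y. Mansour, Learning decision trees using the Fourier spectrum, SIAM J. Comput. \textbf{22}, 1331 (1993).
\bibitem{carbery} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. \textbf{8}, 233 (2001).
\bibitem{fefferman} B. Fefferman, S. Ghosh, and W. Zhan, Anti-concentration for the unitary Haar measure and applications to random quantum circuits, arXiv:2407.19561.
\bibitem{knothe} H. Knothe, Michigan Math. J. \textbf{4}, 39 (1957); M. Rosenblatt, Ann. Math. Statist. \textbf{23}, 470 (1952).
\bibitem{marton} K. Marton, IEEE Trans. Inf. Theory \textbf{32}, 445 (1986); M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
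\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane} (Cambridge University Press, 1995).
\bibitem{gross} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications, Commun. Math. Phys. \textbf{385}, 1325 (2021).
\bibitem{schumacher} B. Schumacher, Quantum coding, Phys. Rev. A \textbf{51}, 2738 (1995).
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Chap.~9.
\end{thebibliography}

\end{document}
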